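# EXACT OPTIMALITY IS UNDECIDABLE FOR PRODUCTION/DISTRIBUTION SYSTEMS WITH CONSTANT DEMAND RATES

Claude

*Autonomous unpublished manuscript*

We study the minimization of long-run average setup and holding costs in an acyclic production/distribution network. Time is continuous, demand rates are constant, deliveries are instantaneous and backlogging is excluded. Power-of-two policies are known to come within about 2% of the minimum cost. We prove that the exact problem is algorithmically unsolvable. No algorithm decides whether a given cyclic policy is optimal, whether an optimal cyclic policy exists, or whether the minimum cost is at most a given rational number. These results hold for rational data, separable setup costs and networks with at most seven echelons. Each of the first two holds on one fixed graph, with only the numerical data varying. The minimum cost can nevertheless be computed to any prescribed accuracy.

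*Subject classifications:* Inventory/production: multi-echelon, deterministic. Analysis of algorithms: undecidability.

---

Maxwell and Muckstadt (1985), Roundy (1986), and Federgruen, Queyranne and Zheng (1992) developed the theory of lot sizing in general acyclic networks with constant demand rates. Its central result is that a *power-of-two* policy comes within about 2% of a lower bound on the cost of all policies, even under monotone submodular joint setup costs. Federgruen and Zheng (1995) showed how to compute the policy and the bound by maximum flow calculations.

This theory leaves the original optimization problem open. One would like to find a policy that is exactly optimal, or at least to recognize one. One might also hope to refine the lower bound into an exact finite formulation, however large.

This paper shows that optimal policies cannot be recognized by any algorithm, and that no algorithm produces such a formulation as a polynomial program with real and bounded integer variables. It is also undecidable whether some optimal policy repeats itself. When one does, the number of replenishments in its cycle has no computable bound. Separable setup costs and seven echelons suffice for these conclusions, so they apply a fortiori to the model with general joint setup costs.

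The earlier hardness results known to us concern time-varying demands (Arkin, Joneja and Roundy 1989) or joint replenishment with equally spaced orders (Schulz and Telha 2011, Cohen-Hillel and Yedidsion 2018). They establish NP-hardness or hardness relative to factoring. Adelman and Klabjan (2005) study the existence of optimal policies in a generalized joint replenishment model, where cyclic policies approach the optimum but need not attain it. Nonattainment alone is unsurprising: two independent products with incommensurable economic order intervals exhibit it. Undecidability is known for the stability of certain queueing networks (Gamarnik and Katz 2009). We know of no such result for deterministic lot sizing.

We borrow several ideas from the theory of dynamical systems. Turing machines are encoded by piecewise affine maps, as in Moore (1990) and Koiran, Cosnard and Garzon (1994). We combine this encoding with a theorem of Hooper (1966), as in Blondel et al. (2001). Multiplication by 2 and 1/3 is used to exclude periodicity, following an idea of Kari (1996). One reduction uses a reward that shrinks with the length of a computation, in the spirit of Bouyer, Jaziri and Markey (2015).

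Our contribution is to make the costs of an inventory network enforce such dynamics exactly. The model has no capacities, lead times or logical constraints, and the planner may order anything at any time. The construction uses continuous time, data of very different magnitudes, and many products with zero incremental holding cost. It says nothing about tree networks or about policies confined to a base planning period.

Section 1 states the model and the main theorem. Section 2 derives that theorem from a simulation theorem. The latter is proved in Sections 3 and 4, which construct a clock and the units that compute.

## 1. THE MODEL

Let $(N,A)$ be a directed acyclic graph of products. For $(i,j)\in A$, one unit of $j$ consumes $\lambda_{ij}>0$ units of $i$; we call $\lambda_{ij}$ the *multiplicity* of the arc. Product $i$ has external demand rate $d_i\ge0$ and holding cost rate $h_i'$. The incremental rates $h_i=h_i'-\sum_j\lambda_{ji}h_j'$ are nonnegative, and we specify instances through them.

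Replenishing a set $S$ of products costs $K(S)$, where $K$ is monotone and submodular, $K(\emptyset)=0$ and $K(\{i\})>0$. Costs are *separable* if $K(S)=\sum_{i\in S}K_i$. Variable costs are omitted, as usual.

A *route* is a directed path $r=(i_1,\dots,i_m)$ with $d_{i_m}>0$. Put
$$d_r=\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d_{i_m},\qquad W_r=h_{i_1}d_r .$$
We call $W_r$ the *weight* of $r$. Every product is assumed to lie on a route.

A *policy* specifies locally finite sets $P_i\subset[0,\infty)$ of replenishment epochs, and nonnegative quantities at these epochs. Inventories start at zero and must remain nonnegative. The cost of a policy is the upper limit of its average cost over $[0,T)$ as $T\to\infty$. Let $c_{\rm opt}$ be the infimum over all policies. A policy is *cyclic* if its sets $P_i$ are eventually periodic with a common period.

Let $p_i(\tau)$ be the last epoch of $i$ at or before $\tau$, and let $p_r=p_{i_1}\circ\cdots\circ p_{i_m}$. Thus $p_r(\tau)$ is the latest time at which a unit demanded at $\tau$ can enter route $r$.

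**Definition 1.** A *schedule* $P$ of period $T$ is a family of nonempty, locally finite, $T$-periodic sets $P_i\subset\mathbb R$. Write $|P_i|$ for the number of epochs per period, and let
$$I(r)=\int_0^T(\tau-p_r(\tau))\,d\tau,\qquad T\,c(P)=\text{setup cost per period}+\sum_rW_rI(r).$$
A *gap* of a product is an interval between two of its consecutive epochs.

Call an interval $[s,\tau]$ *blocked* for $r$ if it contains no epochs $e_1\le\dots\le e_m$ with $e_l\in P_{i_l}$. Then
$$I(r)=\text{measure, per period, of the pairs }s\le\tau\text{ for which }[s,\tau]\text{ is blocked.}\tag{1}$$
Hence $I(r)$ can also be computed *forward*: integrate over $s$ the time needed to complete $r$ when starting at $s$.

**Lemma 1.**

a. *The holding cost of a policy over $[0,T)$ is at least $\sum_rW_r\int_0^T(\tau-p_r(\tau))\,d\tau$. If the sets $P_i$ are infinite, contain $0$ and have bounded gaps, suitable quantities attain this bound up to a constant independent of $T$.*

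b. *Every schedule $P$ yields a cyclic policy of cost $c(P)$, and no policy that eventually follows $P$ costs less. Moreover, $c_{\rm opt}=\inf_Pc(P)$.*

This is the usual echelon accounting; a proof is in the Appendix.

**Theorem 1.** *Consider instances with rational data, separable setup costs and no path of more than seven nodes. Each of the following questions is undecidable.*

i. *Is a given schedule, with rational epochs and period 10, optimal among all policies?*

ii. *Does an optimal cyclic policy exist?*

iii. *Is $c_{\rm opt}\le c_0$, for a given rational $c_0$?*

*Each of* i *and* ii *is undecidable on one fixed graph. Among instances with an optimal cyclic policy, no computable function of the data bounds the least number of replenishments in an optimal cycle.*

By iii, no algorithm converts every instance into a finite program of value $c_{\rm opt}$ that has a rational polynomial objective and constraints, real variables and bounded integer variables. Indeed, the method of Tarski (1951) compares the value of any such program with $c_0$.

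The obstacle concerns exact answers only, as the next result shows. It is proved in the Appendix.

**Proposition 1.** *For rational data, with general joint setup costs, $c_{\rm opt}$ can be computed to any prescribed accuracy.*

## 2. A SIMULATION THEOREM AND ITS CONSEQUENCES

**Definition 2.** Let $\Omega$ be a cube $[-1,1]^e$. A *rule* is a nonempty finite list of *cases*. Each case is a finite system of inequalities $\varphi(s,s')\le0$, where $\varphi$ is affine with rational coefficients. An equation counts as two inequalities. The *violation* of $(s,s')\in\Omega^2$ is
$$v(s,s')=\min_{\text{cases}}\ \max_{\varphi\text{ in the case}}\varphi(s,s')^+ .$$
An *orbit* is an infinite sequence $s^0,s^1,\dots$ in $\Omega$ with $v(s^i,s^{i+1})=0$ for all $i$.

The network below charges for violations of the rule. If $\theta=1$, it also pays a reward that depends on the first coordinate $s_1$.

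**Theorem 2.** (Simulation theorem) *Given a rule, a number $\theta\in\{0,1\}$ and a positive integer $L$, one can compute an instance of the type in Theorem 1 and a rational $c_0$ with the following properties.*

a. *An orbit of period $q$ yields a schedule of period $10q$ and cost $c_0-(\theta/q)\sum_{i<q}(s_1^i)^2$. If the orbit is rational, the schedule is rational and computable from it. If $\theta=0$, every orbit yields a policy of cost $c_0$.*

b. *For every schedule $P$ of period $T$ there are an integer $0\le n\le\sum_i|P_i|$ and points $s(k)\in\Omega$, indexed modulo $n$, such that*
$$T\,(c(P)-c_0)\ \ge\ (T-2n)^++\Sigma,\qquad \Sigma=\sum_{k=1}^n\Big[L\,v\big(s(k),s(k+5)\big)^2-2\theta s_1(k)^2\Big].\tag{2}$$

*The graph depends only on the dimension of the rule and its numbers of cases and inequalities.*

### 2.1. Turing Machines as Affine Maps

Consider a machine with states $1,\dots,Q$ and symbols $0,\dots,\sigma-1$, and let $\kappa=2\sigma$. Encode a half-tape $a_0a_1\dots$ by $\sum_i2a_i\kappa^{-i-1}$. If its leading symbol is $a$, this number lies in the *digit interval* $[2a/\kappa,(2a+1)/\kappa]$. Removing that symbol is the map $x\mapsto\kappa x-2a$, and prefixing $a$ is the inverse map.

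A configuration becomes a point $z\in[0,1]^3$: its state divided by $Q$, followed by the codes of its two half-tapes. Each state and pair of leading symbols defines a closed *box*. Distinct boxes are at distance at least $\gamma=\min(1/Q,1/\kappa)$ in the maximum norm. On a nonhalting box $U$, one step of the machine is a rational affine map $\pi_U$ with Lipschitz constant at most $\kappa$.

Every $x\in[0,1]$ can be decoded. Remove symbols for as long as the current number lies in a digit interval, and pad with zeros if this process stops. Decoding commutes with removing and prefixing symbols. Hence the maps $\pi_U$ can be iterated forever from some point if and only if the machine runs forever from some configuration, with arbitrary infinite tape contents allowed. Hooper (1966) proved that the latter property of a machine is undecidable.

### 2.2. Proof of Theorem 1

For i and ii, fix a universal machine and let $z^0$ be the rational code of its initial configuration on a given input. Only $z^0$ varies with the input, so the graph supplied by Theorem 2 is fixed.

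**Part i.** Add the point $z^*=(-1,-1,-1)$ as an extra nonhalting box, with the constant map $z^*$. Use states $s=(b,w,z)$ and one case for each box $U$:
$$\begin{array}{lllll}
U\text{ nonhalting:}& z\in U,& z'=\pi_U(z),& w'=w/\kappa,& b=0;\\
U\text{ halting:}& z\in U,& z'=z^0,& w'=1,& b=w.
\end{array}$$
Take $\theta=1$ and $L=146/\gamma^2$. The constant orbit $(0,0,z^*)$ gives a rational schedule of period 10 and cost $c_0$. We show that this schedule is optimal if and only if the machine does not halt.

If the machine halts, repeating its run gives a periodic orbit with $b>0$ at the halting step. Hence $c_{\rm opt}<c_0$.

Suppose that it does not halt. The map $k\mapsto k+5$ splits the points in (2) into cyclic sequences. Consider one such sequence $(b_i,w_i,z_i)$, with violations $v_i$, and choose at each index a case attaining $v_i$. At a nonhalting index, $|b_i|\le v_i$.

Let $i$ be a halting index and $h<i$ the preceding one in the periodic extension of the sequence. Put $l=i-h-1$ and $V=\max(v_h,\dots,v_i)$. The equations for $w$ give $|w_i|\le\kappa^{-l}+2V$.

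We claim that $3V\kappa^l\ge\gamma$. If not, induction on $j=0,\dots,l$ gives two facts. First, $z_{h+1+j}$ is within $V(1+\dots+\kappa^j)\le2V\kappa^j$ of the true configuration after $j$ steps. Second, the box chosen there is within $3V\kappa^j<\gamma$ of that configuration, and so is its box. At $j=l$ this says that the machine halts, a contradiction.

Therefore $|b_i|\le|w_i|+V\le6V/\gamma$. The ranges $h,\dots,i$ cover each index at most twice, so
$$\sum b_i^2\le(1+72/\gamma^2)\sum v_i^2\le (L/2)\sum v_i^2 .$$
Thus $\Sigma\ge0$ for every schedule, and $c_{\rm opt}=c_0$.

**Part ii.** Take $\theta=0$, $L=1$ and states $(w,z)$. A nonhalting box $U$ has two cases. Both require $z\in U$, $z'=\pi_U(z)$ and $w\ge1/6$. One requires $w'=2w$, and the other $w'=w/3$. A halting box $U$ has the case $z\in U$, $z'=z^0$, $w'=1$.

An orbit starts at $(1,z^0)$: at nonhalting steps, double $w$ if $w\le1/2$ and divide it by 3 otherwise. Hence $c_{\rm opt}=c_0$. A schedule of cost $c_0$ has $n\ge1$ and no violations in (2), so it gives an orbit of period at most $n$. Conversely, a periodic orbit gives an optimal schedule.

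A nonempty product of factors 2 and 1/3 never equals 1. A periodic orbit must therefore use a halting case, and then it contains a complete run from $z^0$. So an optimal cyclic policy exists exactly when the machine halts. Its cycle has at least as many replenishments as the run has steps, which excludes a computable bound.

**Part iii.** For an arbitrary machine, use the cases $z\in U$, $z'=\pi_U(z)$ for the nonhalting boxes, with $\theta=0$ and $L=1$. If an orbit exists, then $c_{\rm opt}=c_0$.

If none exists, compactness gives an integer $q$ and a number $0<\delta\le1$ such that any $q$ consecutive transitions in $\Omega$ have squared violations totaling at least $\delta$. Averaging over starting indices in (2), we obtain
$$T(c(P)-c_0)\ge(T-2n)^++n\delta/q\ge T\delta/(2q).$$
Hence $c_{\rm opt}>c_0$. Hooper's theorem completes the proof. ∎

## 3. CONSTRUCTION OF A CLOCK

We now begin the proof of Theorem 2. Constants implied by $O(\cdot)$ never depend on the schedule. They are absolute in this section, and computable from the data in Section 4. Unless stated otherwise, a product has $h_i=d_i=0$. Routes of weight zero are ignored.

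### 3.1. Timers

There are six *timers*, $B$ and $C_0,\dots,C_4$, with subscripts read modulo 5. The *nominal interval* $\nu$ is 2 for $B$ and 5 for each $C_j$. A timer $\Theta$ consists of a source $\Theta^-$ with $h=1$, a sink $\Theta^+$ with $d=1$, and the arc between them. Define
$$E=\sum_\Theta\Big[\frac{\nu^2}{4}\big(|P_{\Theta^-}|+|P_{\Theta^+}|\big)+I(\Theta^-,\Theta^+)\Big]-27T .\tag{3}$$
The timers' setup costs and multiplicities will be chosen last, so that the total cost contains a large multiple of $E$.

Attach a closed *lag interval* to each gap of a timer product. For a gap of $\Theta^+$, it runs from the left endpoint back to the last epoch of $\Theta^-$ at or before that point. For a gap of $\Theta^-$, it runs from the right endpoint forward to the first epoch of $\Theta^+$ at or after that point.

Write $G$ and $\ell$ for the lengths of a gap and its lag interval. By (1), $I(\Theta^-,\Theta^+)=\sum(G^2/2+G\ell)$, where the sum may be taken over the gaps of either product. Averaging the two expressions gives
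$$E=\sum\big[(G-\nu)^2/4+G\ell/2\big],\tag{4}$$
summed over one period of the gaps of all twelve products.

Let $n=\sum_j|P_{C_j^+}|$ and $n_B=|P_{B^+}|$. A schedule is *merged* if $P_{\Theta^-}=P_{\Theta^+}$ for every timer.

**Lemma 2.** *For every schedule $P$, either $T+n+n_B=O(E)$, or there is a merged schedule $P'$ such that:*

a. *no $|P_i|$ and no $I(r)$ is larger in $P'$ than in $P$;*

b. *the numbers $E'$, $T-T'$, $n-n'$ and $n_B-n_B'$ are nonnegative and $O(E)$.*

**Proof.** The union of the lag intervals has measure $O(E)$ per period. To see this, consider those attached to gaps of $\Theta^+$; the others are symmetric. Intervals starting at the same epoch of $\Theta^-$ are nested, so we count only the longest. If its gap has $G\ge1$, then $\ell\le G\ell$. Otherwise $(G-\nu)^2\ge1$, and $\ell\le G^-\le6+(G^--\nu)^2$, where $G^-$ is the length of the gap of $\Theta^-$ containing the interval. In both cases (4) pays for $\ell$.

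Contract every lag interval to a point. The period shrinks to $T'$, with $T-T'=O(E)$. A gap of length $G$ shrinks to some $G'\ge0$, and
$$(G'-\nu)^2\le(G-\nu)^2+2\nu(G-G').$$
Thus $\sum(G'-\nu)^2=O(E)$. In particular, only $O(E)$ timer gaps vanish. If $T'=0$, the first alternative follows.

Otherwise the contracted schedule is merged and satisfies b. Contraction preserves the weak order of epochs, so it maps unblocked intervals to unblocked intervals. It preserves measure outside the contracted set. Hence a follows from (1). ∎

### 3.2. Staggering the Timers

In a merged schedule we identify each timer with its set of epochs. List the epochs of $C_0,\dots,C_4$ in nondecreasing order, breaking ties by subscript, and call them the *ticks* $t_k$. Then $t_{k+n}=t_k+T$. Sums and counts over ticks always refer to one period. Put
$$g_k=t_{k+1}-t_k,\qquad y_k=g_k-1,\qquad Y=\sum_ky_k^2 .$$
A tick $k$ of $C_j$ is *regular* if tick $k+1$ belongs to $C_{j+1}$ and $|y_k|\le0.1$. Let $D$ be the number of irregular ticks.

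Add five *relay* products $R_j$, each with setup cost 225. The arcs $C_j^-\to R_j\to C_{j+1}^+$ have multiplicity 1, and the arcs $B^-\to R_j\to B^+$ have multiplicity 15. Let $F_R$ be the cost per period of the relays' setups and of all routes through them.

In *standard position*, $C_j$ consists of the integers congruent to $j$ modulo 5, while $B$ and the relays use the even integers. A unit then takes one time unit to pass from $C_j^-$ through $R_j$ to $C_{j+1}^+$. If $C_j$ and $C_{j+1}$ used the same integers, it would take 0 and 5 time units alternately. This difference is what favors staggering.

**Definition 3.** A *baseline* is a rational linear combination of $T$, $n$ and $n_B$. Its *rate* is its value at $(T,n,n_B)=(1,1,1/2)$.

**Lemma 3.** *There are a constant $\delta>0$ and a baseline $\mathcal B_R$ such that every merged schedule satisfies*
$$F_R\ge\mathcal B_R+\delta(D+Y)-O(E).$$
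*In standard position, $F_R=\mathcal B_R$.*

**Proof.** *Step 1: Replacing the relays by $B$.* Let $x_j$ count the epochs of $R_j$ outside $B$. If $R_j$ misses an epoch of $B$, this adds to $I(B,R_j,B)-I(B)$ at least the product of the two adjacent gap lengths. That product is at least 1, with $O(E)$ exceptions. Since $I(B)\ge2T-2n_B$,
$$|P_{R_j}|+I(B,R_j,B)\ge2T-n_B+x_j-O(E).$$
By (1), $I(C_j,R_j,B)\ge I(C_j,B)$ and $I(B,R_j,C_{j+1})\ge I(B,C_{j+1})$.

An interval that is blocked for $(C_j,B,C_{j+1})$ but not for $(C_j,R_j,C_{j+1})$ contains one of the $x_j$ extra epochs. Such intervals of length at most 20 have measure at most $200x_j$. A longer blocked interval is covered by three timer gaps, so it meets a gap whose length $G>6$ is at least a third of its own. Each such gap accounts for measure $O(G^2)=O((G-\nu)^2)$. Therefore
$$I(C_j,R_j,C_{j+1})\ge I(C_j,B,C_{j+1})-200x_j-O(E).$$
Combining these estimates gives
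$$F_R\ge1125(2T-n_B)+\sum_j\big[I(C_{j-1},B,C_j)+15I(B,C_j)+15I(C_j,B)\big]-O(E).\tag{5}$$

*Step 2: A sum over ticks.* For a tick $k$ of $C_j$, let $k'$ be the next tick of $C_j$. Put
$$G_k=t_{k'}-t_k,\qquad \ell_k=t_k-p_{C_{j-1}}(p_B(t_k)).$$
Let $G_k+o_k$ be the length of the shortest interval that contains $[t_k,t_{k'}]$ and has endpoints in $B$. Computing $I(C_j,B)$ forward, we find that the sum in (5) equals
$$\sum_k\big[\tfrac{31}{2}G_k^2+G_k(\ell_k+15o_k)\big].$$
Truncate $\ell_k$ and $o_k$ at 10, which can only lower this sum. Define
$$\sigma_k=\ell_k+\ell_{k'}-2,\qquad f_k=\tfrac52\sigma_k+75(o_k-1)+(G_k-5)(\ell_k+15o_k-32).$$
The map $k\mapsto k'$ permutes the ticks and $\sum G_k=5T$. Hence
$$\sum G_k(\ell_k+15o_k)=160T-80n+\sum f_k,\qquad \sum G_k^2\ge50T-25n .$$
Collecting the terms in $T,n,n_B$ defines $\mathcal B_R$ and gives $F_R\ge\mathcal B_R+\sum f_k-O(E)$. In standard position all the estimates are equalities, with $E=0$ and $f_k=0$.

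*Step 3: Calm and tight ticks.* Fix a small absolute $\epsilon>0$. Below, $O(\epsilon)$ is an absolute multiple of $\epsilon$, while the constant in $O(E)$ may depend on $\epsilon$.

A timer gap is *deviant* if $|G-\nu|>\epsilon$. The number and total length of such gaps are $O(E)$. A tick is *calm* if no deviant gap comes within distance 20 of it. Any other tick starts either a deviant gap or a gap of length at least 4 near a deviant gap. So only $O(E)$ ticks are not calm.

At a calm tick, truncation does not affect $\ell_k$, $\ell_{k'}$ or $o_k$. At least three gaps of $B$ are needed to cover $[t_k,t_{k'}]$, so $o_k\ge1-O(\epsilon)$. The distances from $t_k$ and $t_{k'}$ back to $B$ differ by an odd integer, up to $O(\epsilon)$. Hence $\max(\ell_k,\ell_{k'})\ge1-O(\epsilon)$. Also, $\ell_{k'}-\ell_k$ is within $O(\epsilon)$ of a multiple of 5. Thus either $\sigma_k\ge2$, or
$$\sigma_k\ge-O(\epsilon)\quad\text{and}\quad\ell_k=1+\sigma_k/2+O(\epsilon).$$
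Call a calm tick *tight* if $\sigma_k\le0.1$. A tight tick has $0.9\le\ell_k\le1.1$. We conclude that $f_k\ge-O(\epsilon)$ at tight ticks, and $f_k\ge1/4-O(\epsilon)$ at the other calm ticks. The remaining ticks contribute at least $-O(E)$ in total, since $f_k\ge-O(1+(G_k-5)^2)$ always.

*Step 4: Runs of tight ticks.* Suppose ticks $i-4,\dots,i$ are tight. The interval $[t_i-4.4,t_i]$ contains at most one tick of each $C_j$. Stepping back from $i$ by the lag $\ell$, four times in succession, finds five distinct ticks in this interval, and hence all of them. So tick $i-1$ belongs to the preceding timer, $\ell_i=g_{i-1}$, and $B$ meets $[t_{i-1},t_i]$.

Call $k$ *interior* if ticks $k-40,\dots,k+40$ are tight. Interior ticks are regular. In $[t_{k-30},t_{k+30}]$, no epoch of $B$ lies strictly between consecutive ticks, since $B$ would then have three epochs within a span of 3.3. There $B$ therefore consists of every second tick.

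For $|i-k|\le20$, the interval $[t_i,t_{i+1}]$ is consequently obtained from a gap of some $C_j$ by removing two gaps of $B$. So $y_i$ is a signed sum of three nearby deviations $G-\nu$. It is $O(\epsilon)$, and the squares of all these $y_i$ sum to $O(E)$.

At an interior tick, $o_k=g_{k^*}$, where $k^*=k+5$ if $t_k\in B$ and $k^*=k-1$ otherwise. Hence
$$f_k=\tfrac52(y_{k-1}+y_{k+4})+75y_{k^*}-16(y_k+\dots+y_{k+4})+(G_k-5)(y_{k-1}+15y_{k^*}).$$
The last terms total $O(E)$ in absolute value. Sum the linear terms over a maximal run of interior ticks. Every $y_i$ away from the ends has coefficient $5+75-80=0$, so the sum is $O(\epsilon)$. It is zero if all ticks are interior.

Let $D'$ count the ticks that are not tight. At most $81D'$ ticks are not interior, and at most $D'$ runs have ends. For small $\epsilon$ we obtain
$$\sum f_k\ge(1/4-O(\epsilon))D'-O(E)\ge D'/5-O(E).$$
Finally, $D\le81D'$, and $Y=O(D'+E)$ because $0\le g_k\le G_k$. The lemma follows. ∎

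A *clock term* is a rational polynomial $q$ of degree at most 2 in $g_{k-50},\dots,g_{k+50}$, with the same coefficients for every $k$. Let $q_k$ be its value and $\|q\|$ the sum of its absolute coefficients. Put $Y_k=\sum_{|i-k|\le50}y_i^2$.

**Lemma 4.** *For each clock term $q$ there is a baseline $\mathcal B$ of rate $q(1,\dots,1)$ with the following property. If a periodic set $S$ omits $D^*$ ticks per period, then*
$$\sum_{k\in S}q_k\ge\mathcal B-O\big(\|q\|(D^*+Y)\big).$$

**Proof.** Expand $q$ in the variables $y_i$ and sum over all ticks. The constant and linear parts give a baseline, because $\sum y_k=T-n$. The quadratic part is $O(\|q\|Y)$. Each omitted term is $O(\|q\|(1+Y_k))$, and $\sum Y_k=101Y$. ∎

## 4. CONSTRUCTION OF THE COMPUTING UNITS

A real number will be stored as the position of a replenishment between two ticks. We first show how holding costs produce quadratic forms in these numbers. We then choose a form that enforces the rule.

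### 4.1. Realizing a Quadratic Form

Let the indices $1,\dots,m$ be paired into *twins* $a,\bar a$. For $\xi\in\mathbb R^m$, let $\bar\xi_a=\xi_{\bar a}$. A rational form
$$\Phi(\xi',\xi)=\sum_a\mu_a\xi_a^2+\sum_{a,b}M_{ab}\,\xi'_a\xi_b$$
is *admissible* if all $\mu_a\ge1$ and $\Phi(\bar\xi',\bar\xi)=\Phi(\xi',\xi)$.

Given such a form, we add five *units*, indexed by $j$ modulo 5. Each product in a unit has type X or Z, and a tier from 1 to 5. Unit $j$ is built as follows.

*STEP 1.* For each $a$, create type X products $X_a^-$ in tier 1, with $h=1$, and $X_a^+$ in tier 5, with $d=1$. Add the arc $X_a^-\to X_a^+$ with multiplicity $\mu_a$.

*STEP 2.* For each ordered pair $(a,b)$, create two chains with new interior products of the types shown:
$$X_a^-\to\mathrm Z\to X_b^+,\qquad X_a^-\to\mathrm Z\to\mathrm X\to\mathrm Z\to X_b^+ .$$
The interior of the short chain is in tier 3, and that of the long chain in tiers 2, 3, 4. Their first arcs have multiplicities $1+|M_{ab}|$ and $1+|M_{ab}|+M_{ab}$, respectively. Their other arcs have multiplicity 1.

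*STEP 3.* Give each type X product arcs from $C_j^-,C_{j+2}^-$ and to $C_j^+,C_{j+3}^+$. Give each type Z product arcs from $C_{j+1}^-,C_{j+4}^-$ and to $C_{j+1}^+,C_{j+4}^+$. In tier $i$, these incoming arcs have multiplicity $\omega\alpha^i$, and these outgoing arcs have multiplicity $\omega\alpha^{6-i}$. Every product in the unit has setup cost $\omega^2\alpha^6$.

Here $\alpha$ and $\omega$ are large integers. We call $C_{j+2}^-\to X_a^+$ and $X_a^-\to C_{j+3}^+$ the *balancing arcs*; their multiplicities may be raised below. The network is acyclic, and its longest paths have seven nodes.

Consider a merged schedule and a tick $k$ of $C_j$. Its *frame* is $[t_k,t_{k+5})$. Each product of unit $j$ has two *windows* there:
$$\text{type X: }\{t_k\},\ [t_{k+2},t_{k+3}];\qquad\text{type Z: }\{t_{k+1}\},\ \{t_{k+4}\}.$$
Tick $k$ is *sound* if every product of unit $j$ has exactly two epochs in the frame, one in each window. It is *ordered* if it is sound and, for every $a$, the second epoch of $X_a^-$ is no later than that of $X_a^+$. For an ordered tick, define
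$$\xi_a(k)=(\text{second epoch of }X_a^+)-(t_k+t_{k+5})/2 .$$

Let $S_1$ consist of the $k$ for which ticks $k-50,\dots,k+50$ are regular. For $S_2$ these ticks must also be sound, and for $S_3$ they must also be ordered. Let $D_i$ count the ticks outside $S_i$. With $|\cdot|$ the Euclidean norm, put
$$\Xi=\sum_{k\in S_3}\Big[\Phi\big(\xi(k-5),\xi(k)\big)-|\xi(k)+\bar\xi(k)|^2\Big].$$

Any sequence $\xi(k)\in[-\frac12,\frac12]^m$ defines a *standard policy*. The timers and relays are in standard position, so $t_k=k$, and every tick is sound. Both $X_a^-$ and $X_a^+$ have their second epoch at $k+5/2+\xi_a(k)$, and the other type X products have it at $k+5/2$. All products are also replenished at time 0.

Let $F_U$ be the cost per period of the units' setups and of all routes that meet a unit.

**Lemma 5.** *Given an admissible $\Phi$ and a positive integer $L_3$, one can compute $\alpha$, $\omega$, the balancing multiplicities and a baseline $\mathcal B_U$ such that:*

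a. *in a standard policy, the cost of the units over $[0,q)$ is*
$$q\cdot\mathrm{rate}(\mathcal B_U)+\sum_{5\le k<q}\Phi(\xi(k-5),\xi(k))+O(1);$$

b. *every merged schedule satisfies $F_U\ge\mathcal B_U+\Xi+L_3D_3-O(D+Y)$.*

**Proof.** Split $F_U=F_1+F_2+F_3$. The part $F_1$ contains the setups and the routes from timer to timer through one unit product. The part $F_2$ contains the routes from timer to timer through several unit products. The part $F_3$ contains the routes that start or end in a unit.

We assign disjoint portions of these costs to ticks and discard the remainder, which is nonnegative. The five units are identical up to a shift, so the resulting polynomials in the $g_i$ are clock terms.

*The part $F_1$.* Let $k\in S_1$ belong to $C_j$. For a route $r$ of unit $j$ ending at $C_{j+i}^+$, with $0\le i\le4$, assign to $k$ the demand in the gap $[t_{k+i},t_{k+i+5})$. If this gap has length $G$, its contribution to $I(r)$ is
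$$G^2/2+G\,\big(t_{k+i}-p_r(t_{k+i})\big).\tag{6}$$
Here $p_r(t_{k+i})$ is at most the last tick of the source timer at or before $t_{k+i}$. Equality holds in a standard policy. Thus (6) is at least a clock term.

Each window of a product has a route of weight at least $\omega^2\alpha^6$ whose source and sink timers mark its endpoints. If the window is empty, $p_r$ falls back by at least a full gap of the source timer. This adds at least $4.5^2>20$ to (6).

Assign to $k$ also the unit's setups in the frame. For each product, setups and additions together cost at least $2\omega^2\alpha^6$. They cost at least $3\omega^2\alpha^6$ unless the product has exactly its two prescribed epochs. At least $D_2/101-D_1$ ticks of $S_1$ are unsound, and $D_1\le101D$. Lemma 4 gives
$$F_1\ge\mathcal B_1+\omega^2\alpha^6D_2/101-O(D+Y).\tag{7}$$

*The part $F_2$.* Use the same assignment for $k\in S_2$, and trace a route backward from $t_{k+i}$. Type X and type Z windows are disjoint. Timers supplying a product tick at left ends of its windows, and timers supplied by it tick at right ends. Consequently, each step leads to a window or tick that does not depend on positions within windows. The only exception is a step from $X_a^+$ to $X_a^-$, which falls back further if their epochs are out of order. The whole trace spans at most 30 ticks.

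So (6) is again at least a clock term, with equality in a standard policy. If $k$ is not ordered, some route $(C_{j+2}^-,X_a^-,X_a^+,C_{j+3}^+)$ incurs an additional cost of at least $\omega^2$. At least $D_3/101-D_2$ ticks of $S_2$ are not ordered.

Every route of this part leaves its unit in a higher tier than it entered, and uses no balancing arc. Its weight is therefore at most $\omega^2\alpha^5$ times a constant depending only on $\Phi$. By Lemma 4,
$$F_2\ge\mathcal B_2+\omega^2D_3/101-\kappa_1\omega^2\alpha^5D_2-O(Y),\tag{8}$$
where $\kappa_1$ depends only on $\Phi$.

*The part $F_3$.* Let $k\in S_3$. For a route ending at some $X_b^+$, assign to $k$ the demand in its frame. For a route from some $X_a^-$ to a timer, use the forward form of (1) and assign the starting times in the frame. Nearby ticks are ordered, so all traces follow fixed sequences of windows. Moving the nearby second epochs of each $X_a^-$ up to those of $X_a^+$ preserves these sequences and can only lower the assigned costs. We may thus assume that they coincide.

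Write $G=t_{k+5}-t_k$, $G'=t_k-t_{k-5}$, $\xi=\xi(k)$ and $\xi'=\xi(k-5)$. The second epoch of $X_b^+$ divides the frame into parts of lengths $G/2+\xi_b$ and $G/2-\xi_b$. So the route $(X_b^-,X_b^+)$ has integral $G^2/4+\xi_b^2$.

On the short chain from $X_a^-$ to $X_b^+$, the first part is supplied from the second epoch of $X_a^-$ in the previous frame. The second part is supplied from $t_k$. The integral is
$$\frac{G^2}2+\Big(\frac G2+\xi_b\Big)\Big(\frac{G'}2-\xi_a'\Big)=\frac{G^2}2+\frac{GG'}4+\frac{G'\xi_b-G\xi_a'}2-\xi_a'\xi_b .$$
On the long chain, the first part is supplied from $t_{k-5}$. The second part is supplied from the second epoch of $X_a^-$ in the previous frame. The integral is
$$\frac{G^2}2+\Big(\frac G2+\xi_b\Big)G'+\Big(\frac G2-\xi_b\Big)\Big(\frac{G'}2-\xi_a'\Big)=\frac{G^2}2+\frac{3GG'}4+\frac{G'\xi_b-G\xi_a'}2+\xi_a'\xi_b .$$
With the weights of Steps 1 and 2, the terms quadratic in $(\xi',\xi)$ add up to $\Phi(\xi',\xi)$.

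Each remaining route has a timer at one end and some $X_a^\pm$ at the other. Each of the two parts of the frame traces to a fixed tick. The integral is therefore a clock term plus $\xi_a$ times a difference of two ticks.

Reassign the terms linear in $\xi'$ to tick $k-5$. This changes the sum over $S_3$ by $O(D_3)$. The amount assigned to $k$ becomes
$$q_k+\Phi(\xi',\xi)+\sum_a\Gamma_a\xi_a ,$$
where $q$ is a clock term and each $\Gamma_a$ is a linear function of the nearby $g_i$. Exchanging twins is an automorphism of the unit, so $\Gamma_a=\Gamma_{\bar a}$.

Each balancing arc lies on just one route of this part, namely the arc itself. Per unit of multiplicity, the two balancing arcs of $a$ contribute $t_{k+2}-t_{k-3}$ and $t_{k+3}-t_{k+8}$ to $\Gamma_a$. These equal $5$ and $-5$ when all $g_i=1$. Raise one of the two multiplicities so that $\Gamma_a$ vanishes when all $g_i=1$, treating twins alike. Then $\Gamma_a^2=O(Y_k)$, and
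$$\sum_a\Gamma_a\xi_a=\tfrac12\sum_a\Gamma_a(\xi_a+\xi_{\bar a})\ge-|\xi+\bar\xi|^2-O(Y_k).$$
All weights in this part, including the raised ones, are at most $\omega$ times a constant depending only on $\Phi$ and $\alpha$. Lemma 4 gives
$$F_3\ge\mathcal B_3+\Xi-\kappa_2\omega D_3-O(Y),\tag{9}$$
where $\kappa_2$ depends only on $\Phi$ and $\alpha$.

Choose $\alpha\ge101\kappa_1$, and then $\omega$ with $\omega^2/101\ge\kappa_2\omega+L_3$. Adding (7)–(9) proves b, with $\mathcal B_U=\mathcal B_1+\mathcal B_2+\mathcal B_3$. In a standard policy, apart from boundary terms, every cost is assigned, each assigned cost equals the expression computed above, and $\Gamma_a=0$. This proves a. ∎

### 4.2. Enforcing a Rule

**Lemma 6.** *Given a rule, $\theta$ and $L$, one can compute an admissible $\Phi$, a baseline $\mathcal B_\Phi$ and a positive integer $L_3$ such that:*

a. *every orbit has a lift $\xi^0,\xi^1,\dots$ in $[-\frac12,\frac12]^m$, of the same period if the orbit is periodic, with*
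$$\sum_{i=1}^q\Phi(\xi^{i-1},\xi^i)=q\cdot\mathrm{rate}(\mathcal B_\Phi)-\theta\sum_{i=1}^q(s_1^i)^2+O(1);$$

b. *for every merged schedule there are points $s(k)\in\Omega$, one per tick, such that $\Xi\ge\mathcal B_\Phi+\Sigma-L_3(D_3+Y)$, with $\Sigma$ as in* (2).

**Proof.** *Step 1: Linear equations.* We use a vector $x$ with coordinates in $[-\frac12,\frac12]$. It contains two vectors $u,u'$, representing $s/2$ and $s'/2$, and a reference coordinate $x_0$. It also contains a coordinate $x_l$ for each case $l$, and a slack $x_\varphi$ for each inequality of each case.

Let $\kappa\ge1$ be a rational bound on all $|\varphi|$ over $\Omega^2$, and let $\varphi_{\rm lin}$ be the linear part of $\varphi$. Impose the homogeneous equations
$$\sum_l(x_l+x_0)-2x_0=0,\tag{10}$$
$$\varphi_{\rm lin}(2u,2u')+2\varphi(0,0)x_0-\kappa(x_0-x_l)+2\kappa(x_\varphi+x_0)=0\quad(\varphi\text{ in case }l).\tag{11}$$
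Now give each coordinate a twin. Add copies of (10) and (11) in the twin coordinates, and the equations $x_a+x_{\bar a}=0$. Let $\mathrm{Res}(x)$ be the sum of the squared left sides of all these equations.

Let $J$ index $x_0$, the $x_l$ and their twins, and put
$$\mathrm{Bin}(x)=\sum_{a\in J}(\tfrac12-|x_a|)^2 .$$
For two vectors $x,x^+$, let $\mathrm{Link}(x,x^+)$ be $|u'-u^+|^2+(x_0-x_0^+)^2$ plus the same expression in the twins.

An orbit gives vectors $x^i$ with $\mathrm{Res}(x^i)=\mathrm{Bin}(x^i)=\mathrm{Link}(x^i,x^{i+1})=0$. Take $(u,u')=(s^i,s^{i+1})/2$ and $x_0=1/2$. Set $x_l=1/2$ for the first satisfied case and $-1/2$ for the others. Solve (11) for the slacks, which lie in $[-\frac12,\frac12]$ by the choice of $\kappa$. Give twins opposite values.

Conversely, define $s(x)=2u$ if $x_0\ge0$, and $s(x)=-2u$ otherwise. For vectors with coordinates in $[-\frac12,\frac12]$ we claim that
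$$v(s(x),s(x^+))^2=O\big(\mathrm{Res}(x)+\mathrm{Bin}(x)+\mathrm{Link}(x,x^+)\big).\tag{12}$$
Let $\epsilon^2$ be the sum on the right. Since $v\le\kappa$, only small $\epsilon$ matters. Then $x_0$ and $x_0^+$ have the same sign, which we may take to be positive by negating both vectors. Equation (10) forces some $x_l$ to be within $\epsilon$ of $1/2$. For that case, (11) gives $\varphi(2u,2u')\le O(\epsilon)$. Finally, $|u'-u^+|\le\epsilon$, which proves (12).

*Step 2: The form.* For a large integer $L_1$, let
$$Q(x)=L_1\Big(\mathrm{Res}(x)-\sum_{a\in J}x_a^2\Big)-2\theta(u_1^2+\bar u_1^2),$$
and let $Q(\cdot,\cdot)$ be the associated symmetric bilinear form. An admissible form cannot multiply distinct coordinates of the same frame. We therefore store each $x$ in two successive frames. Write $\xi=(\eta,\zeta)$, where both halves have the format of $x$, and set
$$\Phi^*(\xi',\xi)=Q(\eta',\zeta)+L_1\,\mathrm{Link}(\eta',\eta)+L_2|\eta'-\zeta|^2 .$$
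Here the integer $L_2\ge1$ is chosen so that $4L_2|z|^2-Q(z)\ge L_1|z|^2$ for all $z$.

Obtain $\Phi$ by replacing each monomial $\xi_a'^{\,2}$ in $\Phi^*$ by $\xi_a^2$. This form is admissible. The replacement changes sums along a bounded sequence by $O(1)$, and sums over $S_3$ by $O(D_3)$.

The lift of an orbit is $\xi^i=(x^{i+1},x^i)$. It satisfies
$$\Phi^*(\xi^{i-1},\xi^i)=Q(x^i)=-L_1|J|/4-\theta(s_1^i)^2 .$$
This proves a for any baseline of rate $-L_1|J|/4$.

*Step 3: The lower bound.* For $k\in S_3$, put
$$x(k)=\tfrac12\big(\eta(k-5)+\zeta(k)\big),\qquad z(k)=\tfrac12\big(\eta(k-5)-\zeta(k)\big).$$
Then $Q(\eta(k-5),\zeta(k))=Q(x(k))-Q(z(k))$.

The windows confine all coordinates of $x=x(k)$ to one interval. Its length is $\tilde g_k=(g_{k-3}+g_{k+2})/2\ge0.9$, and its center $\rho$ satisfies $\rho^2=O(Y_k)$. Write $x_a=\rho+\tilde g_k\hat x_a$. Then $|\hat x_a|\le1/2$ and $|x-\hat x|^2=O(Y_k)$. Define $s(k)=s(\hat x(k))$ for $k\in S_3$, and $s(k)=0$ otherwise.

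We have the identity
$$-\sum_{a\in J}x_a^2=-\frac{|J|\tilde g_k^2}{4}+\tilde g_k^2\sum_{a\in J}\Big(\frac14-\hat x_a^2\Big)-2\rho\sum_{a\in J}x_a+|J|\rho^2 .$$
The second term is at least $\mathrm{Bin}(\hat x)/2$. Since $J$ is closed under twins, $(\sum_Jx_a)^2=O(\mathrm{Res}(x))$. The third term is therefore at least $-\mathrm{Res}(x)/2-O(Y_k)$. With
$$\Delta=\sum_{k\in S_3}\Big[\mathrm{Res}(x(k))+\mathrm{Bin}(\hat x(k))+\mathrm{Link}(\eta(k-5),\eta(k))+|z(k)|^2\Big],$$
we obtain
$$\sum_{k\in S_3}\Phi^*(\xi(k-5),\xi(k))\ge-\frac{L_1|J|}{4}\sum_{S_3}\tilde g_k^2+\frac{L_1}{2}\Delta-2\theta\sum_{S_3}\big(u_1(k)^2+\bar u_1(k)^2\big)-O(Y).\tag{13}$$

The following estimates hold with constants that depend only on the rule:
$$\begin{aligned}
2\sum_{S_3}\big(u_1(k)^2+\bar u_1(k)^2\big)&\le2\sum_ks_1(k)^2+O(\Delta+Y),\\
\sum_{S_3}|\xi(k)+\bar\xi(k)|^2&=O(\Delta+D_3),\\
\sum_kv(s(k),s(k+5))^2&=O(\Delta+D_3+Y).
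\end{aligned}$$
For the first, $|u_1|$ and $|\bar u_1|$ differ from $|s_1(k)|/2$ by $O(\sqrt{\mathrm{Res}(x)+Y_k})$. For the other two, at most $2D_3$ indices have $k$ or $k+5$ outside $S_3$, and each contributes $O(1)$. At the remaining indices,
$$\zeta(k)=x(k)-z(k),\qquad\eta(k-5)=x(k)+z(k),\qquad\eta(k)=x(k+5)+z(k+5).$$
The second estimate now follows from $|x+\bar x|^2=O(\mathrm{Res}(x))$. The third follows by applying (12) to $\hat x(k)$ and $\hat x(k+5)$.

Choose $L_1$ so that $L_1\Delta/2$ covers the multiples of $\Delta$ in all three estimates, the last being multiplied by $L$. Apply Lemma 4 to the first term of (13). It gives a baseline $\mathcal B_\Phi$ of rate $-L_1|J|/4$, and b follows for a computable $L_3$. None of these choices involves $\alpha$ or $\omega$. ∎

### 4.3. Proof of Theorem 2

Obtain $\Phi$ and $L_3$ from Lemma 6, and build the units by Lemma 5. Multiply the relays' setup costs and incoming multiplicities by an integer $\Lambda'$. Put
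$$F=\Lambda'F_R+F_U,\qquad\mathcal B=\Lambda'\mathcal B_R+\mathcal B_U+\mathcal B_\Phi=b_0T+b_1n+b_2n_B .$$
For sufficiently large $\Lambda'$, Lemmas 3, 5 and 6 show that every merged schedule satisfies
$$F-\mathcal B\ge\Sigma+Y-O(E).\tag{14}$$

Finally, give each arc $\Theta^-\to\Theta^+$ multiplicity $\Lambda$, and each timer product the setup cost $\Lambda\nu^2/4$. Subtract $b_1$ from the setup cost of every $C_j^+$, and $b_2$ from that of $B^+$. All setup costs are positive for large $\Lambda$. Set $c_0=27\Lambda+b_0$. By (3), every schedule satisfies
$$T\,(c(P)-c_0)=\Lambda E+F-\mathcal B.\tag{15}$$

To prove b, apply Lemma 2. In its first alternative, $F-\mathcal B\ge T-O(E)$, and we use no points $s(k)$. In the second, apply (14) to $P'$ to get
$$F-\mathcal B\ge\Sigma+Y'+(T-T')-O(E),$$
where $\Sigma$ has $n'$ terms. Since $y^2\ge y-1$, we have $Y'\ge T'-2n'$. Hence $Y'+(T-T')\ge(T-2n')^+$. The constants in $O(E)$ do not depend on $\Lambda$. Choosing an integer $\Lambda$ above them turns (15) into (2).

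To prove a, lift the orbit and let each of the five units store $\xi^i$ in its $i$th frame. In the resulting standard policy, the timers cost $27\Lambda-b_1-b_2/2$ per unit of time. By Lemmas 3, 5a and 6a, the rest costs $b_0+b_1+b_2/2$, less $\theta$ times the average of $(s_1^i)^2$. These add up to the stated cost. For an orbit of period $q$, the units repeat after time $5q$ and the whole schedule after $10q$. The lift uses only rational operations and comparisons.

All parameters were computed in the order $L_1,L_2,L_3,\alpha,\omega,\Lambda',\Lambda$. The graph depends only on $m$, which is determined by the dimension of the rule and its numbers of cases and inequalities. ∎

## APPENDIX

**Proof of Lemma 1.** Feasibility forces each $P_i$ to contain 0 and to be unbounded. Let $Q_i(s)$ be the cumulative production of $i$ through time $s$. Feasibility means
$$Q_i(s)\ge d_is+\sum_j\lambda_{ij}Q_j(s).$$
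We claim that
$$Q_i(s)\ge\sum_{r\text{ starting at }i}d_r\,\mathrm{meas}\{\tau\ge0:p_r(\tau)\le s\}.\tag{A.1}$$
Use induction in reverse topological order. Let $s^+$ be the first epoch of $i$ after $s$. The function $Q_i$ is constant on $[s,s^+)$. Apply feasibility and the induction hypothesis at times increasing to $s^+$. Since $p_i(x)\le s$ exactly when $x<s^+$, this gives (A.1). Conversely, equality in (A.1) defines a feasible policy, because $p_i(x)\le x$.

The holding cost rate at time $s$ is $\sum_ih_i\big(Q_i(s)-s\sum_rd_r\big)$, with the inner sum over routes starting at $i$. By (A.1), it is at least
$$\sum_rW_r\,\mathrm{meas}\{\tau>s:p_r(\tau)\le s\}.$$
Integration over $s<T$ gives the bound in a. If the gaps are bounded, so is $\tau-p_r(\tau)$, and the pairs with $\tau\ge T$ contribute only a constant.

The first sentence of b follows. For the second, take any policy and repeat its epochs in $[0,T)$ periodically. Since 0 is an epoch of every product, each $p_r$ is unchanged on $[0,T)$. By a, the resulting schedule costs at most the policy's average cost over $[0,T)$. ∎

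**Proof of Proposition 1.** For an integer $T$, let $V(T)$ be the infimum of $Tc(P)$ over schedules of period $T$ that replenish every product at 0. Then
$$(V(T)-K(N))/T\le c_{\rm opt}\le V(T)/T .$$
The upper bound follows from Lemma 1. For the lower bound, add to any policy an epoch of all products at every multiple of $T$. This adds at most $K(N)$ per period and decreases no $p_r$, so Lemma 1a applies period by period.

Each distinct epoch costs at least $\min_iK(\{i\})>0$. Comparison with the schedule that orders only at 0 therefore bounds the number of epochs relevant to $V(T)$. For each of the finitely many sequences of replenished sets, the cost is a rational quadratic polynomial in the epoch times, which range over a simplex. Its infimum can be approximated arbitrarily well on a grid. Taking $T$ large completes the proof. ∎
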